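# When Does Pruning Before Training Improve Generalization? An Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2023) analyzed gradient descent on a randomly pruned two-layer convolutional network. They bounded the test loss from above under mild pruning and from below under heavy pruning, and left the transition open. Both bounds assume a signal so strong that the dense network already generalizes. This work determines the test loss through the transition, for strong and weak signals alike. A class is learned exactly when its largest surviving initial signal weight exceeds an explicit threshold, up to a factor $1+o(1)$. It follows that randomly pruning a width-$m$ network with activation $\mathrm{ReLU}^q$ divides its sample complexity by $m^{q/2}$, up to logarithms. In particular, on some problems the dense network stays at chance level while the pruned network has exponentially small test error. In the original regime with $K$ classes, the critical fraction of retained weights is $2\log K/m$.

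## 1 Introduction

Networks that are sparsified before training can match or exceed the test performance of dense ones (Frankle and Carbin, 2019), even with a random mask (Liu et al., 2022). Yang et al. (2023) studied this effect through the dynamics of gradient descent. Their model has $K$ classes, $n$ samples, patch dimension $d$ and $m$ neurons per class, and each weight is kept with probability $p$. Their main theorem says that if $p\ge C\log d/m$, then gradient descent reaches training loss $\epsilon$ with test loss at most
$$O(K\epsilon)+\exp(-n^2/p).\tag{1.1}$$
They also show that the test loss is $\Omega(\log K)$ when $p=\Theta(1/(Km\log d))$.

These results leave two issues. First, they do not cover the values of $p$ in between, which the authors pose as an open problem. Second, (1.1) does not show that a pruned network beats the dense one. It is only an upper bound, and its $p$-dependent term is negligible next to their $\epsilon=1/\mathrm{poly}(d)$. We therefore ask:

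> *What is the test loss as a function of the pruning rate, and can pruning alone turn a network that fails into one that generalizes?*

We answer both questions in the same model, for every activation $\mathrm{ReLU}^q$ with $q>2$.

- **Arbitrary pruning.** Each class ends with test loss close to either $0$ or $\log K$. The second outcome has probability $(1-p\bar\Phi(\theta))^m+o(1)$, where $\bar\Phi$ is the Gaussian tail and $\theta$ is explicit (Theorem 3.1 and Corollary 3.2).
- **Separation from the dense network.** We find the critical sample size with its leading constant. Pruning lowers it by a factor of up to $m^{q/2}$, ignoring logarithms (Corollaries 3.3 and 3.4).
- **Mild pruning and over pruning.** In the regime of Yang et al., we replace (1.1) by $(1+o(1))\epsilon$ and shorten the training time. We show that the exponent of the test error is proportional to $1/p$, and we describe the whole transition (Theorem 4.1 and Corollary 4.2).
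- **Technique.** We give each patch a clock that accumulates the loss derivatives of the samples containing it. The clock of a signal is a fixed multiple of the sum of the noise clocks of its class. This identity holds throughout training, so the comparison of signal and noise loses no constant factor.

### 1.1 Related Works

**Theory of Pruning.** The closest work is Yang et al. (2023), published in journal form in 2025. The model is theirs, and the bounds we quote are from the arXiv version. Benefits of sparsity have also been proved in other settings:

- Edelman et al. (2023) trade width for samples in parity learning, using a sparse initialization that is not maintained during training. Their view of width as a search for lucky neurons applies here too.
- Vural and Erdogdu (2024) separate pruned from unpruned training for sparse index models, with a mask computed from the data.
- Ren et al. (2026) give conditions under which pruning *during* training improves two-layer ReLU CNNs.

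Our mask is fixed and independent of the data, and our conditions for success and failure match.

**Signal Learning and Noise Memorization.** Cao et al. (2022) introduced the signal-noise decomposition that we use. For dense binary networks they located the boundary between benign and harmful overfitting at $n\,\mathrm{SNR}^q=\widetilde\Theta(1)$, leaving a polylogarithmic gap. Our case $p=1$ gives the exact boundary $n\,\mathrm{SNR}^q=K$ in the $K$-class model, under a stronger requirement on $d$. Kou et al. (2023) treat dense ReLU networks.

The idea that the best-initialized neuron wins a tensor-power race comes from Allen-Zhu and Li (2020). They, and Jelassi and Li (2022), also control memorization through accumulated loss derivatives. Our clock argument is an asymptotically exact version of these ideas.

## 2 Preliminaries and Problem Formulation

**Notations.** We write $z_+=\max(z,0)$, $\odot$ for the entrywise product, and $\bar\Phi$ for the standard Gaussian upper tail. The exponent $q>2$ and a positive integer $C_0$ are fixed. All other parameters may depend on $d$, and limits are taken as $d\to\infty$. Constants $c,C>0$ depend only on $q$ and $C_0$. Every $o(\cdot)$ term is uniform over iterations and indices.

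### 2.1 Settings

**Definition 2.1 (Data distribution).** The label $y$ is uniform on $[K]$. The input $\mathbf x$ has two patches in random order: the signal $\boldsymbol\mu_y=\mu\mathbf e_y$ and an independent noise vector $\boldsymbol\xi\sim\mathcal N(0,\sigma_n^2\mathbf I_d)$. We set $\mathrm{SNR}=\mu/(\sigma_n\sqrt d)$.

**Network architecture and random pruning.** The masks $\mathbf m_{j,r}\in\{0,1\}^d$ have i.i.d. Bernoulli$(p)$ entries and never change. With $\widetilde{\mathbf w}_{j,r}=\mathbf w_{j,r}\odot\mathbf m_{j,r}$ and $\sigma(z)=z_+^q$, the outputs are
$$F_j(\mathbf x)=\sum_{r=1}^m\big[\sigma(\langle\widetilde{\mathbf w}_{j,r},\boldsymbol\mu_y\rangle)+\sigma(\langle\widetilde{\mathbf w}_{j,r},\boldsymbol\xi\rangle)\big],\qquad j\in[K].$$

**Gradient descent algorithm.** Let $\mathrm{logit}_j=e^{F_j}/\sum_ke^{F_k}$ and $\ell=-\log\mathrm{logit}_y$. The weights start i.i.d. $\mathcal N(0,\sigma_0^2)$. They follow full-batch gradient descent with step size $\eta$ on $L_S=\frac1n\sum_i\ell_i$, the average loss of $n$ independent samples.

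At iteration $t$, the test loss and test error of class $j$ are
$$L_j(t)=\mathbb E[\ell\mid y=j],\qquad \mathrm{Err}_j(t)=\mathbb P\big[F_j\le\max_{k\ne j}F_k\mid y=j\big].$$
Their averages over $j$ are $L_{\mathcal D}(t)$ and $\mathrm{Err}(t)$.

**The threshold.** Let $s=\sigma_n\sqrt{pd}$, $s_+=\max(\mu,s)$ and $s_-=\min(\mu,s)$. For independent standard Gaussians $G_r$, put
$$h_m=\big(\mathbb E[\max(1,G_1,\dots,G_m)^{2-q}]\big)^{-1/(q-2)}.$$
Lemma B.2 shows that $h_m=(1+o(1))\sqrt{2\log m}$. Define
$$\theta=h_m\Big(\frac{Kp^{q/2}}{n\,\mathrm{SNR}^q}\Big)^{1/(q-2)},\qquad \Gamma_j=\frac1{\sigma_0}\max_r\langle\widetilde{\mathbf w}^{(0)}_{j,r},\mathbf e_j\rangle_+ .$$
The variables $\Gamma_j$ are i.i.d., with distribution function
$$Q(x)=(1-p\bar\Phi(x))^m,\qquad x\ge0.$$

**Condition 2.2.** The training horizon is $T^\star=d^{C_0}$. For some resolution $\delta\in(0,1/2]$:

1. $K\ge2$, $\;m,n\le d$, $\;\log d=o(m)$, and $K(\log m)^{q-2}\log d=o(\delta^2n)$.
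2. $\sigma_0s_+\sqrt{\log d}=o(m^{-1/q}\delta^{1/(q-2)})$.
3. $\displaystyle\nu:=\frac{n\log d}{\sigma_0s_-\sqrt{pd}}=o\Big(\frac{\delta\min(1,\theta)}{Km\log d}\Big)$.
4. $\eta\le\delta/(s_+^2\log d)$.

These items ask for enough samples and neurons, small initialization, high dimension and a small step size. They do not ask for a strong signal. For example, suppose item 1 holds and $m,n,1/p,1/\delta,\mathrm{SNR}^{\pm1}$ are all at most $d^c$ for a small $c$. Then $\sigma_0=m^{-1/q}\delta^{1/(q-2)}/(s_+\log d)$ satisfies items 2 and 3.

## 3 Arbitrary Pruning

### 3.1 Main result

**Theorem 3.1 (Main Theorem).** Assume Condition 2.2. For $\epsilon\in(0,1]$ let
$$T_\epsilon=Cn\eta^{-1}\big(\sigma_0^{2-q}s^{-q}+m^{1-2/q}s_-^{-2}\epsilon^{-1}\big).$$
With probability $1-O(1/d)$ over the data, initialization and masks, the following hold.

1. Every training sample has loss at most $\epsilon$ for all $t\in[T_\epsilon,T^\star]$.
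2. Every class with $\Gamma_j\ge(1+\delta)\theta$ is *learned*: $L_j(t)\le(1+o(1))\epsilon$ for all $t\in[T_\epsilon,T^\star]$. If $\epsilon=o(1)$, then for these $t$
$$-\log\mathrm{Err}_j(t)=(1+o(1))\frac{[\log(K/L_j(t))]^{2/q}}{2\sigma_0^2\sigma_n^2\,pd}.\tag{3.1}$$
3. Every class with $\Gamma_j\le(1-\delta)\theta$ is *lost*: $L_j(t)=(1+o(1))\log K$ for all $t\le T^\star$. If also
$$K\sqrt m\,(\log d)^{q/2}=o(\delta^{q/(q-2)}n),\tag{3.2}$$
then $\mathrm{Err}_j(t)\ge1-1/K-o(1)$ for all $t\le T^\star$.

For small $\delta$, few classes fall between the two cases. We then obtain one formula that also covers the transition.

**Corollary 3.2 (Test loss).** Assume Condition 2.2 with $\delta\log m\to0$. Let $\epsilon\to0$ and $t\in[T_\epsilon,T^\star]$. Then
$$\frac{L_{\mathcal D}(t)}{\log K}-\frac JK\to0\ \text{ in probability},\qquad J=\#\{j:\Gamma_j\le\theta\}\sim\mathrm{Bin}\big(K,(1-p\bar\Phi(\theta))^m\big).$$

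**Corollary 3.3 (Critical sample size).** Assume in addition that $pm\to\infty$, and let
$$n^\star(p)=\frac{K\,p^{q/2}}{\mathrm{SNR}^q}\Big(\frac{\log m}{\log(pm)}\Big)^{(q-2)/2}.$$
Fix $b\in(0,1)$. In probability, $L_{\mathcal D}(t)/\log K$ tends to $0$ if $n\ge(1+b)n^\star(p)$, and to $1$ if $n\le(1-b)n^\star(p)$.

The dense network needs $n^\star(1)=K/\mathrm{SNR}^q$ samples. Within Condition 2.2, no choice of width, initialization scale, step size or stopping time lowers this number. Taking $p=(\log m)/m$ divides it by $m^{q/2}/\mathrm{polylog}(m)$. The exponent $q/2$ is optimal, because $Q(\theta)\ge(1-p/2)^m$ stays away from zero when $pm$ is bounded.

The next corollary is an explicit instance in which the two networks differ only in their masks.

**Corollary 3.4 (Separation).** Fix $K\ge2$, $q=3$ and $C_0\ge3$. Let
$$m=n=\lceil d^{1/10}\rceil,\quad\sigma_n=d^{-1/2},\quad\mu=\frac{\log d}{\sqrt m},\quad\sigma_0=m^{-1/2},\quad\eta=\frac1{2\log d}.$$
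With probability $1-O(1/d)$, both networks below have training loss at most $1/d$ for $t\in[d^2,T^\star]$, and:

- for $p=1$, $\;\mathrm{Err}(t)\ge1-1/K-o(1)$ for all $t\le T^\star$;
- for $p=(\log d)^2/m$, $\;\mathrm{Err}(t)\le\exp(-d^{1/6})$ for all $t\in[d^2,T^\star]$.

### 3.2 Proof Outline

This outline is informal. Theorem 3.1 is proved in Appendix B and its corollaries in Appendix D.

**Initialization.** The best normalized correlation with the signal $\boldsymbol\mu_j$ is $\Gamma_j$. The corresponding quantity $H_i$ for a noise patch $\boldsymbol\xi_i$ is typically close to $h_m$. Pruning shrinks the norm of each noise patch to $s$, while a neuron that keeps coordinate $j$ still sees the full signal.

**Feature Growing Phase.** Measured on its own clock $\chi$, the best normalized correlation $Z$ with a patch obeys $Z^{2-q}\approx Z(0)^{2-q}-\chi$. Each patch thus has a budget $Z(0)^{2-q}$. Its clock cannot exceed the budget, and the patch affects the output only when the budget is almost spent. The clocks and budgets satisfy
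$$\chi_{\boldsymbol\mu_j}=(\mu/s)^q\sum_{i:y_i=j}\chi_{\boldsymbol\xi_i},\qquad(\mu/s)^q\sum_{i:y_i=j}H_i^{2-q}\approx\theta^{2-q}.$$
If $\Gamma_j<\theta$, the noise budgets together are too small for the signal budget to be spent. If $\Gamma_j>\theta$, some sample of class $j$ never spends its noise budget, so its noise is never memorized.

**Converging Phase.** Finite budgets bound the sum over time of each sample's loss derivative. These derivatives are nearly decreasing, so they decay like $1/t$.

**Generalization Analysis.** A sample whose noise is not memorized has the same loss as a fresh sample of its class, up to a factor $1+o(1)$. Fresh noise produces nearly independent Gaussian preactivations, which determine the test error.

## 4 From Mild Pruning to Over Pruning

When $\theta$ is small, no noise is memorized in the learned classes and we can say more.

**Theorem 4.1 (Mild Pruning).** Assume Condition 2.2, and let $\gamma\in(0,1]$ satisfy $\theta\sqrt{\log d}=o(\gamma)$. For $\epsilon\in(0,1]$ let
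$$T'_\epsilon=CK\eta^{-1}\big((\gamma\sigma_0)^{2-q}\mu^{-q}+m^{1-2/q}\mu^{-2}\epsilon^{-1}\big).$$
With probability at least $1-KQ(\gamma)-O(1/d)$:

1. $L_{\mathcal D}(t)=(1+o(1))L_S(t)$ for all $t\le T^\star$.
2. $L_S(t)\le\epsilon$ for all $t\in[T'_\epsilon,T^\star]$.
3. If $\log K=o(\log(1/\epsilon))$, then for $t\in[T'_\epsilon,T^\star]$,
$$-\log\mathrm{Err}(t)=(1+o(1))\frac{[\log(1/L_S(t))]^{2/q}}{2\sigma_0^2\sigma_n^2\,pd}.$$

Yang et al. leave the logarithmic factors in their assumptions unspecified. We fix them as follows and call the result the **strong-signal regime**:
$$q=3,\qquad 2\le K=O(\log d),\qquad\log^3d\le m,n\le\mathrm{polylog}\,d,\qquad\mu=\Theta(\sigma_n\sqrt d\log d)=\Theta(1),$$
$$\frac1{\mathrm{polylog}\,d}\le\sigma_0\mu\le\frac{m^{-1/3}}{\log d},\qquad\frac1{\mathrm{poly}(d)}\le\eta\le\frac1{2\mu^2\log d},\qquad\epsilon=d^{-\Theta(1)},\qquad p\ge d^{-1/6}.$$
This includes their scale $\sigma_0=m^{-4}n^{-1}\mu^{-1}$ and both of their ranges of $p$. Appendix D checks that Condition 2.2 holds here with $\delta=1/2$, and that $\theta=o(\log^{-4}d)$. We take $C_0$ large enough that $T_\epsilon,T'_\epsilon\le T^\star$.

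If $p\ge C\log d/m$, then $KQ(1)\le1/d$. Theorem 4.1 with $\gamma=1$ therefore strengthens their main theorem at the same confidence level:

- The test loss bound (1.1) becomes $(1+o(1))\epsilon$, and it holds at every iteration in $[T'_\epsilon,T^\star]$.
- The term $K^2m^4/(\eta\mu^2\epsilon)$ in their training time becomes $Km^{1/3}/(\eta\mu^2\epsilon)$.
- At equal training loss, mild pruning leaves the test *loss* unchanged to first order, but multiplies the exponent of the test *error* by $1/p$.

Lowering $\sigma_0$ would also increase this exponent. It would not produce the gain in Corollary 3.3.

**Corollary 4.2 (The transition).** In the strong-signal regime, let $t\in[T_\epsilon,T^\star]$. With probability $1-o(1)$,
$$L_{\mathcal D}(t)=(1+o(1))\frac{J_0}K\log K+O(\epsilon),\qquad J_0=\#\{j:\Gamma_j=0\}\sim\mathrm{Bin}\big(K,(1-p/2)^m\big).$$
Consequently:

1. $\mathbb P[L_{\mathcal D}(t)\le2\epsilon]\to1$ if and only if $pm-2\log K\to\infty$.
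2. If $K\to\infty$ and $pm=2\log K+2x$ with $x$ fixed, this probability tends to $\exp(-e^{-x})$.
3. $L_{\mathcal D}(t)/\log K\to1$ in probability if and only if $pm\to0$.

The factor $2$ appears because a signal weight must both survive pruning and start positive.

## 5 Discussion and Future Direction

Pruning lowers the threshold $\theta$ polynomially in $p$, while $\Gamma_j\approx\sqrt{2\log(pm)}$ decreases slowly until $pm$ is of constant order. With a weak signal, decreasing $p$ can therefore take the network from failure to success and back to failure. Yang et al. saw pruning help in high-noise ReLU simulations, a case outside their theorems.

Our results are asymptotic. They require $q>2$, one-sparse signals, polynomial training time, and $d$ polynomially larger than $m$ and $n$. The chance-level bound on the test error also needs (3.2), although the statements about test loss do not. We leave ReLU activations, general signals and deeper networks open.

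## Appendix A Preliminary for Analysis

Let $v$ range over the patches $\boldsymbol\mu_1,\dots,\boldsymbol\mu_K,\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$, and let $I_j=\{i:y_i=j\}$. Each patch has a class, a set of samples and a scale:
$$(y(v),I(v),s_v)=\begin{cases}(j,I_j,\mu),&v=\boldsymbol\mu_j,\\(y_i,\{i\},s),&v=\boldsymbol\xi_i.\end{cases}$$
Put $z_{j,r,v}(t)=\langle\widetilde{\mathbf w}^{(t)}_{j,r},v\rangle$, $\;N_{j,r,v}=\|v\odot\mathbf m_{j,r}\|_2^2$, $\;g_i(t)=1-e^{-\ell_i(t)}$, and
$$a_{j,v}(t)=\frac\eta n\sum_{i\in I(v)}\big(\mathbb I(j=y_i)-\mathrm{logit}_j^{(t)}(\mathbf x_i)\big).$$
Then $|a_{j,v}|\le\eta$, $\;a_{j,v}\le0$ for $j\ne y(v)$, and $a_{y(v),v}=\frac\eta n\sum_{i\in I(v)}g_i\ge0$. One gradient step adds $\sum_va_{j,v}\sigma'(z_{j,r,v})\,v\odot\mathbf m_{j,r}$ to $\widetilde{\mathbf w}_{j,r}$.

Define $u_{j,r,v}(0)=z_{j,r,v}(0)$ and
$$u_{j,r,v}(t+1)=u_{j,r,v}(t)+N_{j,r,v}\,a_{j,v}(t)\,\sigma'(z_{j,r,v}(t)).\tag{A.1}$$
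This gives the decomposition of Cao et al. (2022), in the masked form of Yang et al. (2023):
$$\widetilde{\mathbf w}^{(t)}_{j,r}=\widetilde{\mathbf w}^{(0)}_{j,r}+\sum_{v:\,N_{j,r,v}>0}\frac{u_{j,r,v}(t)-u_{j,r,v}(0)}{N_{j,r,v}}\;v\odot\mathbf m_{j,r}.\tag{A.2}$$
The sequence $u_{j,r,v}$ is nondecreasing if $j=y(v)$ and nonincreasing otherwise. If $N_{j,r,v}=0$, then $u_{j,r,v}=z_{j,r,v}=0$ at all times.

The output, best correlation and clock of a patch are the nondecreasing sequences
$$f_v(t)=\sum_r\sigma(u_{y(v),r,v}(t)),\qquad Z_v(t)=\max_r\frac{u_{y(v),r,v}(t)_+}{\sigma_0s_v},\qquad\chi_v(t)=q(q-2)\sigma_0^{q-2}s_v^q\sum_{t'<t}a_{y(v),v}(t').$$
We have $Z_{\boldsymbol\mu_j}(0)=\Gamma_j$, and we set $H_i=Z_{\boldsymbol\xi_i}(0)$. By definition,
$$\chi_{\boldsymbol\mu_j}(t)=(\mu/s)^q\sum_{i\in I_j}\chi_{\boldsymbol\xi_i}(t),\qquad\theta^{2-q}=(\mu/s)^q\,\frac nK\,h_m^{2-q}.\tag{A.3}$$
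Since $f_v\le m(\sigma_0s_vZ_v)^q$, Condition 2.2(2) gives
$$Z_v(t)=O\big(\delta^{-1/(q-2)}\sqrt{\log d}\big)\ \Longrightarrow\ f_v(t)=o(1).\tag{A.4}$$

Let $\alpha=8(\log T^\star)^{1/q}$, $\;\beta=C\sigma_0s_+\sqrt{\log d}$ and $\kappa=C\sqrt{\log d/(pd)}$, with $C$ large. Since $\alpha=o(\sqrt{\log d})$, Condition 2.2 implies $K\le n$ and
$$n\kappa=o(\nu),\quad\frac{n\alpha\kappa}{s_-}=o(\nu\sigma_0),\quad\frac{n\alpha}{s_-}=o(\nu\sigma_0\sqrt{pd}),\quad\eta s_+^2\alpha^{q-2}=o(\delta),\quad m\beta^q=o(1).\tag{A.5}$$

Let $\psi(x)=\log(1+(K-1)e^{-x})$. This function is decreasing. The inequality $a/(1+a)\le\log(1+a)$ gives $|(\log\psi)'|\le1$, so
$$\psi(x+o(1))=(1+o(1))\psi(x)\quad\text{uniformly in }x.\tag{A.6}$$

We also use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): if $A$ is $\Lambda$-Lipschitz and $\mathbf G$ is a standard Gaussian vector, then $\mathbb P[A(\mathbf G)-\mathbb EA(\mathbf G)\ge x]\le e^{-x^2/(2\Lambda^2)}$ for $x>0$.

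## Appendix B Proof of Theorem 3.1

Throughout, $d$ is sufficiently large.

### B.1 Initialization

**Lemma B.1.** With probability $1-O(1/d)$, the following hold for all indices.

- (a) $|I_j|=(1+o(\delta))n/K$.
- (b) $|N_{j,r,\boldsymbol\xi_i}/s^2-1|\le\kappa$, $\;N_{j,r,\boldsymbol\mu_k}\in\{0,\mu^2\}$, and $|\langle v\odot\mathbf m_{j,r},v'\rangle|\le\kappa s_vs_{v'}$ for $v\ne v'$.
- (c) $|z_{j,r,v}(0)|\le C\sigma_0s_v\sqrt{\log d}\le\beta$. In particular, $\Gamma_j,H_i\le C\sqrt{\log d}$.
- (d) The Gram matrix of the $Km$ vectors $\widetilde{\mathbf w}^{(0)}_{j,r}/(\sigma_0\sqrt{pd})$ is entrywise within $\kappa$ of the identity.

*Proof.* Chernoff's bound gives (a) with relative error $O(\sqrt{K\log d/n})=o(\delta)$. It also shows that every mask has $pd+O(\sqrt{pd\log d})$ ones. Given the masks, the chi-square tail bound yields the squared norms in (b) and (d).

Distinct signals are orthogonal. A signal-noise inner product is at most $\mu\|\boldsymbol\xi_i\|_\infty=O(\mu\sigma_n\sqrt{\log d})$, which is at most $\kappa\mu s$.

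Each remaining inner product is a centered Gaussian, conditionally on the masks and one factor. Its variance is at most $2\sigma_n^2s^2$ in (b), $2\sigma_0^2s_v^2$ in (c), and $2\sigma_0^4pd$ in (d). A union bound over $O(d^4)$ events completes the proof. ∎

**Lemma B.2.** We have $h_m=(1+o(1))\sqrt{2\log m}$. With probability $1-O(1/d)$, all $H_i\ge1$, and for every $j$,
$$(\mu/s)^q\sum_{i\in I_j}H_i^{2-q}=(1+o(\delta))\,\theta^{2-q}.$$

*Proof.* Let $M=\max(1,G_1,\dots,G_m)$. The variable $(\sqrt{2\log m}/M)^{q-2}$ tends to $1$ in probability and never exceeds $(2\log m)^{(q-2)/2}$. It is bounded by a constant unless $M\le\sqrt{\log m}$, an event of probability at most $\exp(-m^{1/3})$. Its mean therefore tends to $1$, which is the first claim.

Now condition on data and masks that satisfy Lemma B.1(a,b). Each $H_i$ is the positive part of a maximum of $m$ independent centered Gaussians with variances in $[1-\kappa,1+\kappa]$. Hence
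$$\mathbb P[H_i<1]\le0.9^m\le d^{-2},\qquad\mathbb E\max(1,H_i)^{2-q}=(1+O(\kappa))h_m^{2-q}.$$

Write $\mathbf w^{(0)}_{j,r}=\sigma_0\mathbf G_r$. For each $r$, the Gram matrix of $\{\boldsymbol\xi_i\odot\mathbf m_{j,r}/s\}_{i\in I_j}$ has operator norm at most $1+n\kappa\le2$. Two initializations $\mathbf G,\mathbf G'$ therefore satisfy
$$\sum_{i\in I_j}(H_i-H_i')^2\le\sum_r\sum_{i\in I_j}\langle\mathbf G_r-\mathbf G_r',\boldsymbol\xi_i\odot\mathbf m_{j,r}/s\rangle^2\le2\sum_r\|\mathbf G_r-\mathbf G'_r\|_2^2.$$
It follows that $|I_j|^{-1}\sum_{i\in I_j}\max(1,H_i)^{2-q}$ is $(q-2)\sqrt{2/|I_j|}$-Lipschitz in $\mathbf G$. With probability $1-O(d^{-2})$, it lies within $C\sqrt{K\log d/n}$ of its mean. By Condition 2.2(1), this deviation is $o(\delta h_m^{2-q})$. Take a union bound, then apply Lemma B.1(a) and (A.3). ∎

The rest of Appendices B and C takes place on the event of these two lemmas.

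### B.2 Supporting Properties for Entire Training Process

**Proposition B.3.** For all $t\le T^\star$:

- (i) $|u_{j,r,v}(t)|\le\alpha$ and $f_v(t)\le\alpha^q$.
- (ii) $|z_{j,r,v}(t)-u_{j,r,v}(t)|\le\nu\sigma_0s_v$ and $\|\widetilde{\mathbf w}^{(t)}_{j,r}-\widetilde{\mathbf w}^{(0)}_{j,r}\|_2\le\nu\sigma_0\sqrt{pd}$.
- (iii) $\sum_r\sigma(z_{j,r,v}(t))$ equals $f_v(t)+o(1)$ if $j=y(v)$, and is $o(1)$ otherwise.

*Proof.* We first show that (i) at a given time implies (ii) and (iii) at that time. There are at most $2n$ patches, and each nonzero $N_{j,r,v}$ is at least $s_v^2/2$. By (A.2) and Lemma B.1(b), the two quantities in (ii) are at most $8n\alpha\kappa s_v/s_-$ and $8n\alpha/s_-$. So (ii) follows from (A.5).

For $j\ne y(v)$, monotonicity and (ii) give $z_{j,r,v}\le2\beta$. The sum in (iii) is then at most $m(2\beta)^q=o(1)$. For $j=y(v)$, the sum differs from $f_v$ by at most $mq(2\alpha)^{q-1}\nu\sigma_0s_+=O(m\nu\log d)=o(1)$.

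We now prove (i) by induction. It holds at time $0$. Suppose it holds up to time $t<T^\star$.

If $j\ne y(v)$, then $u_{j,r,v}$ moves only when $z_{j,r,v}>0$, which forces $u_{j,r,v}\ge-\beta$. The step has size at most $2q\eta s_+^2(2\beta)^{q-1}\le\beta$. Hence $-2\beta\le u_{j,r,v}(t+1)\le\beta$.

If $j=y(v)$, then $u_{j,r,v}\ge-\beta$. It thus suffices to bound $R=f_v^{1/q}$, the $\ell_q$ norm of the vector $((u_{j,r,v})_+)_r$. Let $\bar g=\max_{i\in I(v)}g_i$. At each time $t'\le t$, the increment of $u_{j,r,v}$ is at most $2q\eta s_+^2(2\alpha)^{q-2}\,\bar g\,(z_{j,r,v})_+$. The vector $((z_{j,r,v})_+)_r$ has $\ell_q$ norm at most $\alpha+m^{1/q}\beta\le2\alpha$. By (A.5),
$$R(t'+1)-R(t')\le o(\alpha)\,\bar g(t').$$
If $R(t')>\alpha/2$, then $f_v(t')\ge16\log T^\star$, and (iii) gives $\bar g(t')\le2Ke^{-f_v(t')}\le1/T^\star$. Summing from the last time $t'\le t$ with $R(t')\le\alpha/2$ gives $R(t+1)\le\alpha/2+o(\alpha)\le\alpha$. ∎

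By (iii) and (A.6),
$$\ell_i(t)=(1+o(1))\,\psi\big(f_{\boldsymbol\mu_{y_i}}(t)+f_{\boldsymbol\xi_i}(t)\big).\tag{B.1}$$
The map $x\mapsto1-e^{-x}$ is increasing and concave, and it vanishes at $0$. Any inequality $\ell_i(t)\le(1+o(1))\ell_{i'}(t')$ therefore implies $g_i(t)\le(1+o(1))g_{i'}(t')$. In particular,
$$g_i(t)\le2g_i(t')\qquad\text{for }t'\le t\le T^\star.\tag{B.2}$$

### B.3 Feature Growing Phase

**Lemma B.4 (Clock bounds).** For every patch $v$ and all $t_0\le t\le T^\star$,
$$(Z_v(t)+\nu)^{2-q}\ge(Z_v(0)+\nu)^{2-q}-(1+\kappa)\chi_v(t).\tag{B.3}$$
If $Z_v(t_0)>\nu$, then also
$$\chi_v(t)-\chi_v(t_0)\le(1+o(\delta))\,(Z_v(t_0)-\nu)^{2-q}.\tag{B.4}$$

*Proof.* Let $x_r=u_{y(v),r,v}/(\sigma_0s_v)$ and $\Delta(t)=\chi_v(t+1)-\chi_v(t)$. By (A.1) and Proposition B.3(ii),
$$x_r(t+1)=x_r(t)+\frac{N_{y(v),r,v}}{s_v^2}\cdot\frac{\Delta(t)}{q-2}\,\big(x_r(t)+e_r(t)\big)_+^{q-1},\qquad|e_r(t)|\le\nu.$$

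Put $U=(x_r)_++\nu$. Then $0\le U(t+1)-U(t)\le(1+\kappa)\Delta(t)U(t)^{q-1}/(q-2)$. Convexity of $x\mapsto x^{2-q}$ gives
$$U(t+1)^{2-q}\ge U(t)^{2-q}-(1+\kappa)\Delta(t).$$
Sum over time and choose $r$ attaining $Z_v(t)$. This proves (B.3).

For (B.4), choose $r$ attaining $Z_v(t_0)$. Then $N_{y(v),r,v}\ge(1-\kappa)s_v^2$, and $V=x_r-\nu$ is positive from time $t_0$ on. We have $V(t+1)\ge(1+\lambda)V(t)$, where
$$\lambda=\frac{(1-\kappa)\Delta(t)V(t)^{q-2}}{q-2}\le q\eta s_+^2\alpha^{q-2}=o(\delta).$$
Since $(1+\lambda)^{2-q}\le1-(q-2)\lambda+C\lambda^2$, it follows that
$$V(t+1)^{2-q}\le V(t)^{2-q}-(1-o(\delta))\Delta(t).$$
Summing from $t_0$ and using $V^{2-q}>0$ proves (B.4). ∎

**Lemma B.5 (Dichotomy).**

- (a) If $\Gamma_j\ge(1+\delta)\theta$, then some $i\in I_j$ has $f_{\boldsymbol\xi_i}(T^\star)=o(1)$.
- (b) If $\Gamma_j\le(1-\delta)\theta$, then $Z_{\boldsymbol\mu_j}(T^\star)+\nu\le C\delta^{-1/(q-2)}\min(\theta,\sqrt{\log d})$ and $f_{\boldsymbol\mu_j}(T^\star)=o(1)$.

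*Proof.* Choose $c>0$ such that $(1+\delta)^{2-q}$ and $(1-\delta)^{q-2}$ are at most $1-c\delta$ for all $\delta\in(0,1/2]$. Recall that $\nu=o(\delta\min(1,\theta))$.

(a) By (B.4), $\chi_{\boldsymbol\mu_j}(T^\star)\le(1+o(\delta))(1-c\delta)\theta^{2-q}$. Then (A.3) and Lemma B.2 give
$$\sum_{i\in I_j}\chi_{\boldsymbol\xi_i}(T^\star)\le(1-c\delta/2)\sum_{i\in I_j}H_i^{2-q}.$$
So some $i\in I_j$ has $\chi_{\boldsymbol\xi_i}(T^\star)\le(1-c\delta/2)H_i^{2-q}$. For this $i$, (B.3) gives $(Z_{\boldsymbol\xi_i}(T^\star)+\nu)^{2-q}\ge(c\delta/4)H_i^{2-q}$. Since $H_i\le C\sqrt{\log d}$, (A.4) applies.

(b) Apply (B.4) to each $\boldsymbol\xi_i$ with $i\in I_j$. By (A.3) and Lemma B.2, $\chi_{\boldsymbol\mu_j}(T^\star)\le(1+o(\delta))\theta^{2-q}$.

Let $x=\min((1-\delta)\theta,\,C\sqrt{\log d})$. Then $\Gamma_j\le x$, $\;\nu=o(\delta x)$ and $\theta^{2-q}\le(1-c\delta)x^{2-q}$. By (B.3),
$$(Z_{\boldsymbol\mu_j}(T^\star)+\nu)^{2-q}\ge\big[1-o(\delta)-(1+o(\delta))(1-c\delta)\big]x^{2-q}\ge(c\delta/2)\,x^{2-q}.$$
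This is the first claim, and (A.4) gives the second. ∎

### B.4 Converging Phase

Call a patch $v$ *active* at time $t_0$ if $\sigma_0s_vZ_v(t_0)\ge m^{-1/q}$. An inactive patch has $f_v\le1$. An active patch has $Z_v(t_0)\ge2\nu$, so (B.4) gives
$$\frac\eta n\sum_{t_0\le t'<t}\ \sum_{i\in I(v)}g_i(t')\le Cm^{1-2/q}s_v^{-2}\qquad(t_0\le t\le T^\star).\tag{B.5}$$

**Lemma B.6.** $\ell_i(t)\le\epsilon$ for all $i$ and all $t\in[T_\epsilon,T^\star]$.

*Proof.* Let $t_i$ be the first time at which a patch of sample $i$ is active. Set $t_i=T^\star$ if this does not happen by $T^\star$.

Before $t_i$, (B.1) gives $\ell_i\ge\psi(2)/2$, so $g_i\ge c$. Also $\chi_{\boldsymbol\xi_i}(T^\star)\le2$, by (B.4) and $H_i\ge1$. Hence $t_i\le Cn\eta^{-1}\sigma_0^{2-q}s^{-q}$.

For $t_i<t\le T^\star$, (B.2) and (B.5) give
$$g_i(t)\le\frac2{t-t_i}\sum_{t_i\le t'<t}g_i(t')\le\frac{Cn\,m^{1-2/q}}{\eta s_-^2(t-t_i)}.$$
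This is at most $\epsilon/2$ for $t\ge T_\epsilon$. Then $\ell_i=-\log(1-g_i)\le2g_i\le\epsilon$. ∎

### B.5 Generalization Analysis

Fix $t\le T^\star$ and a class $j$, and write $f=f_{\boldsymbol\mu_j}(t)$. For a fresh noise patch $\boldsymbol\xi$, let
$$Y_{k,r}=\langle\widetilde{\mathbf w}^{(t)}_{k,r},\boldsymbol\xi\rangle,\qquad X_k=\sum_r\sigma(Y_{k,r}).$$
The vector $Y$ is centered Gaussian with covariance $\sigma_0^2s^2(\mathbf I+\mathbf E)$. By Lemma B.1(d) and Proposition B.3(ii), the entries of $\mathbf E$ are at most $4\nu$ in absolute value. Hence $\|\mathbf E\|_F\le4Km\nu=o(1)$. By Proposition B.3(iii), a test point of class $j$ has
$$F_j=f+X_j+o(1),\qquad F_k=X_k+o(1)\quad(k\ne j).\tag{B.6}$$

**Lemma B.7.** For every class, $L_j(t)=(1+o(1))\psi(f)$.

*Proof.* For a constant $B$, let $\mathcal E$ be the event that all $|Y_{k,r}|\le B\sigma_0s\sqrt{\log d}$. On $\mathcal E$, every $X_k$ is $o(1)$ by Condition 2.2(2). So $\ell=(1+o(1))\psi(f)$ on $\mathcal E$, by (B.6) and (A.6).

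We have $\mathbb P[\mathcal E^c]\le2d^{2-B^2/4}$. Moreover, $\ell\le\log K+1+\sum_kX_k$ always, so $\mathbb E\ell^2=O(d^2)$. Cauchy–Schwarz gives $\mathbb E[\ell\,\mathbb I(\mathcal E^c)]=O(d^{2-B^2/8})$. On the other hand, $\psi(f)\ge\psi(\alpha^q)\ge d^{-8^qC_0}/2$. For large $B$, the contribution of $\mathcal E^c$ is therefore $o(\psi(f))$. ∎

**Lemma B.8.** If $L_j(t)=o(1)$, then (3.1) holds.

*Proof.* Lemma B.7 gives $f=(1+o(1))\log(K/L_j(t))\to\infty$. It remains to show that $-\log\mathrm{Err}_j=(1+o(1))f^{2/q}/(2\sigma_0^2s^2)$.

*Upper bound.* By (B.6), an error requires $X_k\ge f-o(1)$ for some $k\ne j$. Because $\|\cdot\|_q\le\|\cdot\|_2$, the variable $X_k^{1/q}$ is a $(1+o(1))\sigma_0s$-Lipschitz function of a standard Gaussian vector. Its mean is $O(m^{1/q}\sigma_0s)=o(1)$. Gaussian concentration gives
$$\mathrm{Err}_j\le K\exp\big(-(1-o(1))f^{2/q}/(2\sigma_0^2s^2)\big).$$
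The factor $K$ is absorbed because $\sigma_0^2s^2\log K=o(1)$.

*Lower bound.* Fix $k\ne j$. Write $Y_{j,r}=\rho_rY_{k,1}+Y'_r$, where $|\rho_r|=O(\nu)$ and $Y'$ is independent of $Y_{k,1}$. Each $Y'_r$ has variance at most $2\sigma_0^2s^2$. By Markov's inequality, $\|Y'\|_q\le Cm^{1/q}\sigma_0s=o(1)$ with probability at least $1/2$. On that event, since $m^{1/q}\nu=o(1)$,
$$F_j^{1/q}\le f^{1/q}+o(1)+o(1)|Y_{k,1}|,\qquad F_k^{1/q}\ge Y_{k,1}.$$
An error then occurs once $Y_{k,1}$ exceeds a level of the form $(1+o(1))f^{1/q}$. Thus $\mathrm{Err}_j\ge\frac12\bar\Phi\big((1+o(1))f^{1/q}/(\sigma_0s)\big)$. Finally, $\log\bar\Phi(x)\sim-x^2/2$ as $x\to\infty$. ∎

**Lemma B.9.** If $\Gamma_j\le(1-\delta)\theta$ and (3.2) holds, then $\mathrm{Err}_j(t)\ge1-1/K-o(1)$.

*Proof.* Let $S=\sum_r\sigma(z_{j,r,\boldsymbol\mu_j}(t))$. Lemma B.5(b), (A.3) and (3.2) give
$$S\le Cm(\sigma_0\mu)^q\delta^{-q/(q-2)}\theta^{q-2}\log d\le Cm(\sigma_0s)^q\,\frac{K(\log d)^{q/2}}{\delta^{q/(q-2)}n}=o\big(\sqrt m\,(\sigma_0s)^q\big).$$
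A correct prediction requires $X_j+S\ge M$, where $M=\max_{k\ne j}X_k$.

The Kullback–Leibler divergence of $\mathcal N(0,\mathbf I+\mathbf E)$ from $\mathcal N(0,\mathbf I)$ is at most $\|\mathbf E\|_F^2=o(1)$. By Pinsker's inequality, replacing $Y$ by i.i.d. $\mathcal N(0,\sigma_0^2s^2)$ variables changes every probability by $o(1)$.

After this replacement the $X_k$ are i.i.d., so $\mathbb P[X_j>M]\le1/K$. The Berry–Esseen theorem, applied to $X_j$ conditionally on $M$, gives
$$\mathbb P[M-S\le X_j\le M]\le\frac{CS}{\sqrt m\,(\sigma_0s)^q}+\frac C{\sqrt m}=o(1).\qquad∎$$

*Proof of Theorem 3.1.* Item 1 is Lemma B.6.

For item 2, take the sample $i$ from Lemma B.5(a). By (B.1), (A.6) and Lemma B.7, $L_j(t)=(1+o(1))\ell_i(t)\le(1+o(1))\epsilon$. Lemma B.8 then gives (3.1).

For item 3, Lemmas B.5(b) and B.7 give $L_j(t)=(1+o(1))\psi(0)$, and $\psi(0)=\log K$. The error bound is Lemma B.9. ∎

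## Appendix C Proof of Theorem 4.1

We also assume that all $\Gamma_j\ge\gamma$. This fails with probability at most $KQ(\gamma)$. Fix a class $j$.

**Feature Growing Phase.** By (B.4), $\chi_{\boldsymbol\mu_j}(T^\star)\le2\gamma^{2-q}$. By (A.3) and $h_m\ge1$, some $i_0\in I_j$ therefore satisfies
$$\chi_{\boldsymbol\xi_{i_0}}(T^\star)\le4\big(\theta/(h_m\gamma)\big)^{q-2}=o\big((\log d)^{(2-q)/2}\big).$$
By (B.3) and (A.4), any noise patch whose clock is this small has $f_{\boldsymbol\xi_i}(T^\star)=o(1)$.

Apply this to $i_0$. Then (B.1) gives $g_i(t)\le(1+o(1))g_{i_0}(t)$ for all $i\in I_j$ and $t\le T^\star$. So every noise clock in the class is at most $2\chi_{\boldsymbol\xi_{i_0}}(T^\star)$, and $f_{\boldsymbol\xi_i}(T^\star)=o(1)$ for all $i\in I_j$. Hence
$$\ell_i(t)=(1+o(1))\,\psi(f_{\boldsymbol\mu_j}(t))\qquad(i\in I_j,\ t\le T^\star).\tag{C.1}$$

**Converging Phase.** Let $t_j$ be the first time at which $\boldsymbol\mu_j$ is active, or $T^\star$ if this does not happen by $T^\star$. Before $t_j$, (C.1) gives $g_i\ge c$ for all $i\in I_j$. The bound $\chi_{\boldsymbol\mu_j}(T^\star)\le2\gamma^{2-q}$ then yields $t_j\le CK\eta^{-1}(\gamma\sigma_0)^{2-q}\mu^{-q}$.

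By (C.1), the $g_i$ with $i\in I_j$ agree up to a factor $1+o(1)$. So (B.2) and (B.5) give
$$g_i(t)\le\frac{CKm^{1-2/q}}{\eta\mu^2(t-t_j)}\qquad(t_j<t\le T^\star).$$
This is at most $\epsilon/2$ for $t\ge T'_\epsilon$, which proves item 2.

**Generalization Analysis.** Item 1 follows from (C.1), Lemma B.7 and Lemma B.1(a).

For item 3, note that $L_{\mathcal D}\le\max_jL_j\le KL_{\mathcal D}=o(1)$. Lemma B.8 thus applies to every class, and
$$\min_j\log(K/L_j)=(1+o(1))\log(1/L_S).$$
Finally, $\mathrm{Err}$ is within a factor $K$ of $\max_j\mathrm{Err}_j$, and $\sigma_0^2s^2\log K=o(1)$. ∎

## Appendix D Proofs of the Corollaries

Let $\phi$ be the standard Gaussian density. Since $my(1-y)^{m-1}\le1$ for $y\in[0,1]$, we have for $x>0$
$$Q'(x)=mp\,\phi(x)(1-p\bar\Phi(x))^{m-1}\le\min\{\phi(x)/\bar\Phi(x),\ m\phi(x)\}.\tag{D.1}$$

*Proof of Corollary 3.2.* For $x\le2\sqrt{\log m}$, use the first bound in (D.1) with the Mills inequality $x\phi(x)\le(1+x^2)\bar\Phi(x)$. For larger $x$, use the second bound. Together they give $xQ'(x)\le1+4\log m$ for all $x>0$. Therefore
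$$\mathbb P[(1-\delta)\theta<\Gamma_j<(1+\delta)\theta]=O(\delta\log m)=o(1).$$
By Markov's inequality, the fraction of classes in this window tends to $0$ in probability. Each of them has $L_j\le(1+o(1))\log K$ by Lemma B.7. Theorem 3.1 covers all other classes. ∎

*Proof of Corollary 3.3.* Lemma B.2 gives
$$\theta=(1+o(1))\,(n^\star(p)/n)^{1/(q-2)}\sqrt{2\log(pm)}.$$
So $pm\bar\Phi(\theta)$ tends to $\infty$ in the first case and to $0$ in the second. Since $1-pm\bar\Phi(\theta)\le Q(\theta)\le e^{-pm\bar\Phi(\theta)}$, the ratio $J/K$ tends in probability to $0$ and to $1$, respectively. ∎

*Proof of Corollary 3.4.* Take $\delta=1/2$ and $\epsilon=1/d$. The parameters of the two networks are:

| | $s$ | $\theta$ | $\nu$ |
|---|---|---|---|
| dense | $1$ | $Kh_m\sqrt m/\log^3d$ | $m^2/\sqrt d$ |
| pruned | $\mu$ | $Kh_m/m$ | $m^{5/2}/(\sqrt d\log d)$ |

In both rows, $s_+\le1$, $\;\theta\ge1/m$ and $\nu m^2\log d\to0$. So Condition 2.2 holds. Also (3.2) holds, and $T_\epsilon\le d^2$.

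For the dense network, all $\Gamma_j\le C\sqrt{\log d}\le\theta/2$, so Theorem 3.1(3) applies to every class.

For the pruned network, all $\Gamma_j\ge1\ge3\theta/2$ except with probability $KQ(1)=O(1/d)$. Then (3.1) gives $-\log\mathrm{Err}_j\ge cm^2/(\log d)^{4/3}\ge d^{1/6}$ for every $j$. ∎

*Verification of the strong-signal regime.* Here $s_+=\mu$ and $s_-=s=\Theta(\sqrt p/\log d)$. Items 1, 2 and 4 of Condition 2.2 are immediate for $\delta=1/2$. Moreover,
$$\theta=\Theta\Big(\frac{h_mKp^{3/2}}{n\log^3d}\Big)=o(\log^{-4}d),\qquad\frac\nu\theta\le\frac{\mathrm{polylog}\,d}{p^{5/2}\sqrt d}\le d^{-1/12}\,\mathrm{polylog}\,d.$$
This gives item 3.

*Proof of Corollary 4.2.* By (D.1), $\mathbb P[0<\Gamma_j<3\theta/2]=O(\theta)$. Since $K\theta\to0$, with probability $1-o(1)$ every class has either $\Gamma_j=0$ or $\Gamma_j\ge3\theta/2$. Theorem 3.1 then gives the formula for $L_{\mathcal D}$, with $\mathbb P[\Gamma_j=0]=Q(0)=(1-p/2)^m$.

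On the same event, $L_{\mathcal D}\le2\epsilon$ holds exactly when $J_0=0$, because $K\epsilon\to0$. Hence
$$\mathbb P[L_{\mathcal D}\le2\epsilon]=(1-Q(0))^K+o(1),$$
which tends to $1$ exactly when $KQ(0)\to0$.

We always have $KQ(0)\le\exp(\log K-pm/2)$. Along any subsequence with $pm\le2\log K+O(1)$, we have $p^2m\to0$, so the two sides agree up to a factor $1+o(1)$. This proves items 1 and 2.

For item 3, $J_0/K\to1$ in probability exactly when $Q(0)\to1$, that is, when $pm\to0$. ∎
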